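# Learning Mixed Membership Mallows Models beyond Separability

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of the $K$ reference rankings of a Mixed Membership Mallows Model (M4) on $Q$ items. The prior on the users' mixing weights is unknown, and each user makes as few as two pairwise comparisons. The guarantee of Ding, Ishwar and Saligrama requires approximately separable components, which for random rankings restricts $K$ to $O(\log Q)$, and its sample bound is at least of order $Q^{12}$. We give a polynomial-time algorithm that exactly recovers up to $Q^2/\mathrm{polylog}\,Q$ random rankings under every prior with full-rank second moments. Beyond $CQ^2\log Q$ components, no such guarantee is possible. For well-conditioned priors, $O(K^2Q^2\log^2Q)$ users with two comparisons each suffice, and $\Omega(K^2Q^2)$ are necessary in general. We also cover every instance of the earlier theorem, with a weaker separability requirement and with $Q^{12}$ reduced to $Q^4$.

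## 1 Introduction

Pairwise preferences are often collected from a large and diverse population in which each user contributes very little data. The Mixed Membership Mallows Model of Ding et al. (2015a) explains such data by $K$ shared Mallows components, which every user mixes with personal weights. Their main result (Theorem 2 there) recovers the reference rankings in polynomial time without knowing the prior on the weights. It assumes *approximate separability*: each component has a comparison outcome that is much less likely under all the others.

That assumption is motivated by showing that random reference rankings satisfy it when $Q$ is exponentially large in $K$. The exponential dependence cannot be avoided, because random rankings cease to be separable once $K$ is well above $2\log_2Q$ (Proposition 2).

The main contribution of this paper is to learn M4 with nearly *quadratically* many components. We introduce a deterministic *incoherence* condition and prove exact recovery under it (Theorem 2). Random rankings satisfy it for $K\le Q^2/\mathrm{polylog}\,Q$ (Lemma 2), and for them we obtain a sharper sample bound (Theorem 3). The number of components and, for two comparisons per user, this sample bound are both optimal up to logarithmic factors (Theorem 4).

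The key technical step is to treat a component as a $Q\times Q$ *matrix* rather than as a distribution over words. After centering its rows and columns, the comparison matrix of a ranking has a constant fraction of its energy in two singular values. A fourth-order trace can then detect the components inside their linear span, and two comparisons per user determine that span.

### 1.1 Related work

Table 1 compares the guarantees for a general prior.

**Table 1.** Guarantees for M4 with two comparisons per user. Pairs are uniform, the dispersion bound and novel-pair strength are constants, and $\lambda_{\min}(R)\asymp1/K$.

| Method | Condition on components | $K$ for random rankings | Bound on users |
|---|---|---|---|
| Ding et al. (2015a) | separable, $\lambda\lesssim K^{-4}$ | $O(\log Q)$ | at least order $K^4Q^{12}$ |
| Theorem 2(a) | separable, $\lambda\lesssim K^{-1}$ | $O(\log Q)$ | $\tilde O(K^5Q^4)$ |
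| Theorem 2(b) | $\log^{-5}Q$-incoherent | $Q^2/\mathrm{polylog}\,Q$ | $\tilde O(K^3Q^2)$ |
| Theorem 3 | random | $Q^2/\mathrm{polylog}\,Q$ | $\tilde O(K^2Q^2)$ |

In a mixture model each user follows a single component. Liu and Moitra (2018) and Mao and Wu (2022) learn Mallows mixtures with fixed $K$ from full rankings. Mao and Wu also show that worst-case noiseless mixtures need groups of $\lfloor\log_2K\rfloor+1$ comparisons, so some condition is necessary in our setting. Oh and Shah (2014) learn logit mixtures from third moments. Jagabathula and Shah (2011) recover random noiseless mixtures from exact marginals, using generic mixture weights.

**Connection to topic discovery:** Polynomial-time topic recovery typically uses separability (Arora et al., 2012; Ding et al., 2015b) or a restricted prior, such as a Dirichlet prior with three words per document (Anandkumar et al., 2012). The sufficiently scattered condition of Huang et al. (2016) requires zeros in the topic matrix, which positive dispersions exclude. Our treatment of the separable case adapts the linear programming approach of Arora et al. It is included so that Theorem 2 covers all instances of the earlier theorem.

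**Connection to tensor decomposition:** Detecting rank-one matrices in a subspace by a fourth-order form goes back to De Lathauwer et al. (2007). Ma et al. (2016) and Hopkins et al. (2019) give robust algorithms for overcomplete tensors. Our rounding step follows Ma et al. and Schramm and Steurer (2017). Here the components have rank of order $Q$, they are coupled by an unknown matrix, and every comparison must be recovered exactly.

**Other borrowed tools:** Centering is the projection onto cyclic flows of Jiang et al. (2011). The exact recovery steps use $\ell_1$ decoding (Candès and Tao, 2005) and a leave-out argument in the spirit of Chen et al. (2019).

Section 2 sets up the model, Section 3 introduces incoherence, and Section 4 gives the algorithm and its bounds. The proofs are in the appendices.

## 2 Mixed Membership Mallows Model

There are $K\ge2$ components. Component $k$ gives a ranking $\sigma$ probability proportional to $\phi_k^{d(\sigma,\sigma_k)}$, where $d$ is the Kendall distance and $\sigma_k(i)$ is the position of item $i$. Each of $M$ users independently draws weights $\theta$ from a prior on the simplex and makes $N\ge2$ comparisons. Each comparison uses a fresh pair $\{i,j\}\sim\mu$, a fresh component drawn from $\theta$, and a fresh ranking from that component.

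The *ranking matrix* $\beta$ has $W=Q(Q-1)$ rows. Its entry $\beta_{(i,j),k}$ is the probability that component $k$ prefers $i$ to $j$. We write $R=\mathbb E\theta\theta^\top$ and $a=R\mathbf 1$, and assume throughout that

$$R\succeq\rho I,\qquad \phi_k\le1-g,\qquad \mu_{ij}\ge\frac1{\omega Q^2},\qquad\text{where }\rho,g>0,\ \omega\ge1. \tag{1}$$

Uniform $\mu$ allows $\omega=1$. The algorithm knows $K$ and the numerical bounds in the hypotheses. It does not know the prior, $\mu$, or the $\phi_k$.

The letters $c,C$ denote small and large absolute constants. We use $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_1$ for the sum of absolute entries. For a failure probability $\delta$, let $\ell=\log(Q/\delta)$. The hypotheses of all our upper bounds imply $K\le Q^2$.

**Reduction to a subspace problem**

Define skew-symmetric $Q\times Q$ matrices by

$$X_k(i,j)=2\beta_{(i,j),k}-1,\qquad T_k(i,j)=\operatorname{sign}(\sigma_k(j)-\sigma_k(i)).$$

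**Proposition 1.** *Let $d=|\sigma_k(i)-\sigma_k(j)|\ge1$. Then $X_k(i,j)=x_k(d)\,T_k(i,j)$, where $x_k(d)$ depends only on $d$ and $\phi_k$, and*

$$g/2\le x_k(d)\le1,\qquad 1-x_k(d)\le Ce^{-gd/2}.$$

*In particular, $\|X_k-T_k\|_F^2\le CQ/g$.*

We identify matrices with vectors in $\mathbb R^{Q^2}$ and write $X=[X_1,\dots,X_K]$, and likewise for other families. Two comparisons by one user give an unbiased estimate of $S=XRX^\top$.

Call two comparisons by one user a *block*. We form two batches of $n\ge MN/9$ disjoint blocks.

- If $N<4$, the batches use disjoint halves of the users.
- If $N\ge4$, every user gives $\lfloor N/4\rfloor$ blocks to each batch. We condition on the users' weights and let $R$ denote their empirical second moment. For $M\ge C\ell/\rho$, the matrix Chernoff bound (Tropp, 2012) gives $R\succeq\rho I/2$ with probability $1-\delta/4$.

In both cases all blocks are independent, and both batches have the same $R\succeq\rho I/2$.

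A *probe* is a $Q\times Q$ matrix $f$. Its *coefficient vector* is $\alpha=RX^\top f$.

**Lemma 1.** *Let $\zeta=\omega Q\sqrt{\ell/n}\le c$. With probability $1-\delta/4$, the following hold.*

*(a) The first batch gives a symmetric $\hat S$, supported on skew-symmetric matrices, with $\|\hat S-S\|\le C\zeta Q^2$. Its restriction to pairs inside an item set $I$ depends only on which pairs were asked and on the outcomes inside $I$.*

*(b) If $\zeta Q\le1$, the first batch gives an estimate $\hat\Gamma$ of $\beta R\beta^\top$ with entrywise error at most $C\zeta Q$.*

*(c) For any list of at most $Q^6$ probes chosen independently of the second batch, that batch estimates $\mathbf 1^\top\alpha$ and every entry of $X\alpha$ within $C\zeta Q\|f\|_F$.*

We call the estimates in (c) the *reading* of the probe. Our aim is to find, for each $k$, a probe with $\alpha$ close to $e_k$.

## 3 A Spectral Approach

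### 3.1 Incoherence

We first recall the condition of Ding et al. (2015a), making the size of the distinguished entries explicit.

**Definition 1.** The matrix $\beta$ is *$\lambda$-approximately separable with strength $b>0$* if every $k$ has a *novel pair* $w_k$ with $\beta_{w_k,k}\ge b$ and $\beta_{w_k,l}\le\lambda\beta_{w_k,k}$ for all $l\ne k$.

Let $H=I-\mathbf 1\mathbf 1^\top/Q$ and $\nu^2=(Q-1)(Q-2)/3$. Call a matrix $A$ *centered* if $A=HAH$, and set

$$Y_k=HX_kH/\nu,\qquad y_k=HT_kH/\nu.$$

When the items are listed in the order $\sigma_k$, the matrix $HT_kH$ is circulant, with entry $1-2d/Q$ at cyclic offset $d=1,\dots,Q-1$. Its eigenvalues are $0$ and $\mathrm i\cot(\pi m/Q)$ for $1\le m<Q$. The classical identities

$$\sum_m\cot^2\frac{\pi m}Q=\nu^2,\qquad\sum_m\cot^4\frac{\pi m}Q=\frac{\nu^2(Q^2+3Q-13)}{15},$$

together with a harmonic sum for the nuclear norm, give

$$\|y_k\|_F=1,\qquad\operatorname{tr}y_k^4=\tfrac15+O(1/Q),\qquad\|y_k\|_*\le C\log Q. \tag{2}$$

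A unit matrix with a flat spectrum would have fourth trace only $1/Q$. To exploit this difference, we associate with skew-symmetric matrices $Z_1,\dots,Z_K$ the $K^2\times K^2$ matrix

$$\Phi(Z)_{(a,c),(b,d)}=\operatorname{tr}(Z_aZ_bZ_cZ_d),$$

regarded as an operator on $K\times K$ matrices. It equals $(Z\otimes Z)^\top\mathcal U(Z\otimes Z)$, where $\mathcal U$ is a fixed permutation of the four tensor indices. Hence

$$\|\Phi(Z)-\Phi(Z')\|\le4\|Z-Z'\|\max(\|Z\|,\|Z'\|)^3. \tag{3}$$

Let $P_0$ be the projection onto diagonal $K\times K$ matrices.

**Definition 2 ($\eta$-incoherence).** The ranking matrix is *$\eta$-incoherent* if

- (I1) $\|Y^\top Y-I\|\le\eta$;
- (I2) $\|5\Phi(Y)-P_0\|\le\eta$;
- (I3) $\|Y\alpha\|_1\ge\sqrt\eta\,Q\|\alpha\|$ for all $\alpha\in\mathbb R^K$.

These conditions say that the centered components are nearly orthonormal, that their mixed fourth traces are small, and that no combination of them is concentrated on a few pairs. They involve neither the prior nor $\mu$.

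### 3.2 Inevitability of Incoherence

By *random rankings* we mean that $\sigma_1,\dots,\sigma_K$ are independent and uniform, with the dispersions fixed beforehand. This is the model used to justify separability in Ding et al. (2015a, Lemma 3).

**Proposition 2.** *For random rankings and $\lambda\le1/2$, the probability of $\lambda$-approximate separability is at most $W2^{1-K}$.*

Indeed, by Proposition 1, a novel pair for the first component must be ordered the opposite way by all the other $K-1$ reference rankings. A union bound over pairs gives the claim. Incoherence persists for exponentially larger $K$.

**Lemma 2.** *Suppose $Q\ge C$, $K\le Q^2/\log^CQ$ and $g\ge(\log^CQ)/Q$. For random rankings, $\beta$ is $\log^{-5}Q$-incoherent with probability at least $1-Q^{-10}$.*

### 3.3 Robust Component Detection

Let $\Pi(A)=HAH$. Then $\hat\Sigma=\nu^{-2}\Pi\hat S\Pi$ estimates $\Sigma=YRY^\top$. Let $Z$ contain its top $K$ orthonormal eigenvectors, and let $\Lambda$ be the diagonal matrix of the corresponding eigenvalues. For $h\in\mathbb R^K$, define the probe

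$$f(h)=\nu^{-1}Z\Lambda^{-1}h.$$

By (I1), $Z$ is close to a rotation of $Y$, whatever $R$ is. By (I2), $\Phi(Z)$ reveals the rotation, and Algorithm 2 below extracts it.

**Lemma 3.** *Suppose that (I1) and (I2) hold and that $\|\hat\Sigma-\Sigma\|\le\varepsilon\rho$, where $\varepsilon\le\eta\le c$.*

*(a) $\|Y-ZZ^\top Y\|\le C\varepsilon$.*

*(b) With probability $1-\delta/(4Q^2)$, Algorithm 2 returns $u_1,\dots,u_K$ such that, after relabeling, $\|Zu_k-s_kY_k\|_F\le C\eta$ for some signs $s_k$.*

*(c) If $\|Zh-sY_k\|_F\le\xi\le1$ with $s=\pm1$, then $\|f(h)\|_F\le C/(\rho Q)$, and the coefficient vector of $f(h)$ satisfies $\|\alpha-se_k\|\le C(\xi+\varepsilon)$.*

Two difficulties remain. An error $\eta$ in $\alpha$ can change an entry of $X\alpha$ by $\eta\sqrt K$. Also, the sign $s_k$ confuses a ranking with its reversal. Algorithm 3 resolves both under (I3). Algorithm 4 resolves them with fewer samples when the rankings are random.

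## 4 Algorithm and Complexity Bounds

For a skew-symmetric matrix $A$ and distinct items $i,j,m$, put

$$\mathcal DA(i,j,m)=\nu\,(A_{ij}+A_{jm}+A_{mi}).$$

Note that $\mathcal Dy_k$ takes only the values $\pm1$.

**Algorithm 1: Ranking recovery (main steps)**

1. Form the estimates of Lemma 1.
2. In the separable case, solve the linear programs of Appendix C.1. Otherwise run Algorithm 2, followed by Algorithm 3 (incoherent case) or Algorithm 4 (random case).
3. For each recovered sign matrix, sort the items by their row sums.

**Algorithm 2: Component detection**

1. Compute $Z$, $\Lambda$ and $\hat P=5\Phi(Z)$.
2. Minimize $\|P'-\hat P\|$ over linear operators $P'$ whose slices $A_{ab}=P'(e_ae_b^\top)$ satisfy $\sum A_{ab}A_{ab}^\top\preceq I$ and $\sum A_{ab}^\top A_{ab}\preceq I$.
3. Repeat $(2K)^C\ell$ times. Draw a standard Gaussian $K\times K$ matrix $G$, and let $u$ be a top left singular vector of $P'(G)$. If $\|\hat P(uu^\top)\|\ge0.8$, record a top left singular vector of $\hat P(uu^\top)$.
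4. Return a maximal family of recorded vectors whose pairwise inner products are at most $1/2$ in absolute value. Declare failure if its size is not $K$.

**Algorithm 3: Decoding.** For each $k$:

1. Find $h$ minimizing $\|\mathcal D(Zh)-\operatorname{sign}\mathcal D(Zu_k)\|_1$.
2. Read $f(h)$. Return the signs of the estimate of $X\alpha$, multiplied by the sign of the estimate of $\mathbf 1^\top\alpha$.

**Algorithm 4: Leaving two items out**

1. For each pair $w$, rerun Algorithm 2 on the other $Q-2$ items, padding matrices with zeros. Match each resulting matrix to the original $Zu_k$ with which it has the largest absolute inner product. Choose its sign so that this inner product is positive.
2. Read the corresponding probe at the omitted entry $w$, and let $\hat T_k(w)$ be the sign obtained.
3. Decide between $\hat T_k$ and $-\hat T_k$ by reading the probe (9) of Appendix C.4.

**Theorem 1.** *In the settings of Theorems 2 and 3, Algorithm 1 runs in time polynomial in $M$, $N$, $Q$ and $\log(1/\delta)$, with an exponent independent of $K$.*

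This holds because it solves polynomially many eigenvalue problems, linear programs and semidefinite programs, each of polynomial size. The semidefinite constraints are bounded and strictly feasible at $P'=0$, and inverse-polynomial accuracy suffices.

Our main result is the following.

**Theorem 2.** *Assume (1) and $M\ge C\ell/\rho$. In each of the following cases, Algorithm 1 recovers all $K$ reference rankings exactly, up to relabeling, with probability at least $1-\delta$.*

*(a) $\beta$ is $\lambda$-approximately separable with strength $b$, and*

$$\lambda\le\frac g{50K},\qquad MN\ge\frac{C\omega^2K^3Q^4\ell}{b^4\rho^2g^2}.$$

*(b) $\beta$ is $\eta$-incoherent, and*

$$\frac{C\log Q}{gQ}\le\eta\le c,\qquad MN\ge\frac{C\omega^2KQ^2\ell}{\eta^2\rho^2g^2}.$$

For comparison, Ding et al. (2015a) require

$$\lambda\le\frac{a_{\min}\kappa\,g\,q_\wedge}{8K^2a_0\sqrt{\log(W/q_\wedge)}},$$

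where their parameters satisfy $a_{\min},q_\wedge\le1/K$ and $\kappa\le1\le a_0$. The right side is at most $g/(8K^4)\le g/(64K)$, so part (a) covers all of their instances. Their bound on $MN$ contains the factor $W^2/p_{\min}^4\ge W^6$, where $p_{\min}$ is the smallest probability of a comparison outcome.

By part (b) and Lemma 2, a typical draw of $Q^2/\mathrm{polylog}\,Q$ rankings is learnable under *every* full-rank prior, even one chosen after the draw. If the prior is fixed first, a factor $K$ can be saved.

**Theorem 3.** *Fix a prior, $\mu$ and dispersions satisfying (1), and then draw random rankings. Suppose*

$$Q\ge C,\qquad g^3Q\ge\log^CQ,\qquad K\log(2/\rho)\le\frac{g^2Q^2}{\log^CQ}.$$

*If $M\ge C(\log Q)/\rho$ and*

$$MN\ge\frac{C\omega^2Q^2\log^2Q}{\rho^2g^2},$$

*then Algorithm 1 recovers all reference rankings exactly with probability at least $1-Q^{-5}$.*

**Theorem 4.** *Consider random rankings with all $\phi_k=0$ and uniform $\mu$.*

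*(a) Let $K\ge CQ^2\log Q$. With probability at least $1-Q^{-10}$, there is a full-rank prior for which another M4, with a full-rank prior and a different multiset of $K$ rankings, has the same data distribution for every $N$.*

*(b) Let $N=2$ and let the prior be uniform on the vertices of the simplex, so that $\rho=1/K$. If $M\le K^2Q(Q-1)/384$, no estimator recovers the multiset of rankings with probability above $3/4$.*

Thus the range of $K$ in Lemma 2 is optimal up to logarithmic factors. Theorem 3 is optimal up to a factor $O(\log^2Q)$ when $N=2$, $\rho\asymp1/K$, and $g$ and $\omega$ are constants. We do not claim that the sample bounds of Theorem 2 or the dependence on $g$ are optimal. Our running time is a much larger polynomial than that of Ding et al. (2015a).

## References

- Anandkumar, A., Foster, D., Hsu, D., Kakade, S., and Liu, Y.-K. A spectral algorithm for latent Dirichlet allocation. *NIPS*, 2012.
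- Arora, S., Ge, R., Kannan, R., and Moitra, A. Computing a nonnegative matrix factorization – provably. *STOC*, 2012.
- Candès, E. and Tao, T. Decoding by linear programming. *IEEE Trans. Inf. Theory*, 2005.
- Chen, R., Gittens, A., and Tropp, J. The masked sample covariance estimator: an analysis using matrix concentration inequalities. *Information and Inference*, 2012.
- Chen, Y., Fan, J., Ma, C., and Wang, K. Spectral method and regularized MLE are both optimal for top-K ranking. *Ann. Statist.*, 2019.
- De Lathauwer, L., Castaing, J., and Cardoso, J.-F. Fourth-order cumulant-based blind identification of underdetermined mixtures. *IEEE Trans. Signal Process.*, 2007.
- Ding, W., Ishwar, P., and Saligrama, V. Learning mixed membership Mallows models from pairwise comparisons. arXiv:1504.00757, 2015a.
- Ding, W., Ishwar, P., and Saligrama, V. A topic modeling approach to ranking. *AISTATS*, 2015b.
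- Foucart, S. and Rauhut, H. *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.
- Hopkins, S., Schramm, T., and Shi, J. A robust spectral algorithm for overcomplete tensor decomposition. *COLT*, 2019.
- Huang, K., Fu, X., and Sidiropoulos, N. Anchor-free correlated topic modeling: identifiability and algorithm. *NIPS*, 2016.
- Jagabathula, S. and Shah, D. Inferring rankings using constrained sensing. *IEEE Trans. Inf. Theory*, 2011.
- Jiang, X., Lim, L.-H., Yao, Y., and Ye, Y. Statistical ranking and combinatorial Hodge theory. *Math. Program.*, 2011.
- Liu, A. and Moitra, A. Efficiently learning mixtures of Mallows models. *FOCS*, 2018.
- Ma, T., Shi, J., and Steurer, D. Polynomial-time tensor decompositions with sum-of-squares. *FOCS*, 2016.
- Mallows, C. Non-null ranking models. I. *Biometrika*, 1957.
- Mao, C. and Wu, Y. Learning mixtures of permutations: groups of pairwise comparisons and combinatorial method of moments. *Ann. Statist.*, 2022.
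- Oh, S. and Shah, D. Learning mixed multinomial logit model from ordinal data. *NIPS*, 2014.
- Schramm, T. and Steurer, D. Fast and robust tensor decomposition with applications to dictionary learning. *COLT*, 2017.
- Tropp, J. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.

## A Proof for Proposition 1 and Lemma 1

**Proof of Proposition 1.** The case $\phi_k=0$ is immediate. Otherwise write $\phi_k=e^{-t}$, so that $t\ge g$. A pair at distance $d$ keeps its reference order with probability

$$\frac{d+1}{1-\phi_k^{d+1}}-\frac d{1-\phi_k^d}$$

(Mallows, 1957; see Mao and Wu, 2022, Section 1.3). With $\psi(x)=x/(e^x-1)$, the probability of inversion is therefore the average of $-\psi'$ over $[td,t(d+1)]$.

Since $0\le-\psi'(x)\le Ce^{-x/2}$, the tail bound follows. Since $\psi$ is convex, $x_k(d)\ge x_k(1)=(1-\phi_k)/(1+\phi_k)\ge g/2$. Summing the squared tail bound over $d$ gives the last claim. ∎

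**Proof of Lemma 1.** First suppose that $\mu$ is known. Encode the outcome $(i,j)$ by $V=(e_ie_j^\top-e_je_i^\top)/\mu_{ij}$, regarded as a vector. Then $\mathbb E[V\mid\theta]=X\theta$, and

$$\|V\|\le\sqrt2\,\omega Q^2,\qquad\mathbb EVV^\top\preceq2\omega Q^2I,\qquad\mathbb E\|V\|^2\le\omega Q^4.$$

The matrix $VV^\top$ depends only on the pair asked. The two pairs in a block $(V,V')$ are independent.

(a) Let $\hat S$ be the symmetrized average of $VV'^\top$. Each term has norm at most $2\omega^2Q^4$ and variance parameter at most $2\omega^2Q^6$. The matrix Bernstein inequality (Tropp, 2012) gives error at most $CQ^2(\zeta+\zeta^2)$.

(b) Divide the frequency of each pair of outcomes $(w,w')$ by $\mu_w\mu_{w'}$. Each summand has size and second moment at most $\omega^2Q^4$. Bernstein's inequality gives error at most $C(\zeta Q+\zeta^2Q^2)$.

(c) The batch averages of $V(i,j)\langle V',f\rangle$ and $\langle V',f\rangle$ have means $(X\alpha)(i,j)$ and $\mathbf 1^\top\alpha$. Each summand has second moment at most $v=C\omega^2Q^4\|f\|_F^2$. Truncate the summands at $\sqrt{nv/\ell}$. This introduces bias at most $\sqrt{v\ell/n}$, and Bernstein's inequality gives a deviation of the same order, which is $C\zeta Q\|f\|_F$.

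For unknown $\mu$, substitute the pair frequencies of the first batch. By Bernstein's inequality, all of them have relative error at most $C\zeta$. The entries of $S$ and $\beta R\beta^\top$ are bounded by one, and $\|S\|\le Q^2$. The additional errors are therefore $C\zeta Q^2$ in (a), $C\zeta$ in (b), and $C\zeta\|f\|_1\le C\zeta Q\|f\|_F$ in (c). The dependence claim in (a) holds by construction. ∎

## B Proof for Lemma 2

Write $\xi\prec x$ if $\|\xi\|_{L^p}\le Cp^Cx$ for all $p\ge\log Q$. This relation is preserved by sums, products, averages, and maxima of $Q^{O(1)}$ terms. It implies that $\xi\le x\log^CQ$ with probability $1-Q^{-20}$.

We use the matrix Rosenthal inequality (Chen et al., 2012, Theorem A.1), often conditionally. For independent positive semidefinite matrices $A_a$ of dimension $Q^{O(1)}$ and $p\ge\log Q$, it gives

$$\Big\|\,\big\|\textstyle\sum_aA_a\big\|\,\Big\|_{L^p}\le C\big\|\textstyle\sum_a\mathbb EA_a\big\|+Cp\,\big\|\max_a\|A_a\|\big\|_{L^p}. \tag{4}$$

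**Proposition 3.** *For random rankings with $K\le Q^2$ and $gQ\ge1$,*

$$\|Y-y\|+\|Y^\top Y-I\|+\|5\Phi(Y)-P_0\|\prec\frac{\sqrt K}Q+\frac1{\sqrt{gQ}}.$$

*The same holds if all matrices are restricted to a fixed set of $Q-2$ items before centering and normalizing.*

**Proof.** *Step 1: linear forms.* The centered skew-symmetric matrices form the second exterior power of the standard representation of the symmetric group. This representation is irreducible, of dimension $D_0=\binom{Q-1}2$. So any random element $U$ of this space whose law is invariant under relabeling satisfies, on this space,

$$\mathbb EUU^\top=\frac{\mathbb E\|U\|_F^2}{D_0}\,I. \tag{5}$$

We also claim that, for every fixed real or complex matrix $A$,

$$|\langle A,y_k\rangle|\prec\|A\|_F/Q. \tag{6}$$

Generate $\sigma_k$ by sorting independent uniform variables $t_i\in[0,1]$. The kernel $\kappa(t,t')=\operatorname{sign}(t'-t)-2(t'-t)$ is bounded by one and has mean zero in each argument. Centering removes its linear term, so

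$$\nu\langle A,y_k\rangle=\sum_{i<j}A'_{ij}\kappa(t_i,t_j),\qquad\sum|A'_{ij}|^2\le2\|A\|_F^2.$$

The sums over $i<j$ for fixed $j$ are martingale differences in $j$. Given $t_j$, each is a sum of independent bounded variables with mean zero. Burkholder's and Hoeffding's inequalities bound the $L^p$ norm of the total by $Cp^{3/2}\|A\|_F$. This proves (6).

*Step 2: the Gram matrix.* By (4) and (5), $\|y\|^2\prec K/Q^2+1\le2$. Fix $J\subseteq[K]$ and condition on the columns outside $J$. Applying (4) to the outer products of the vectors $y_{J^c}^\top y_a$, $a\in J$, and using (5) and (6), gives

$$\|y_{J^c}^\top y_J\|^2\prec K/Q^2.$$

The off-diagonal part of $y^\top y$ is four times the average, over uniform $J$, of its zero-padded $J^c\times J$ block. Hence $\|y^\top y-I\|\prec\sqrt K/Q$.

*Step 3: eigenvectors.* Write $y_a=\sum_m\mathrm i\tau_mz_{am}z_{am}^*$ with orthonormal $z_{am}$ depending only on $\sigma_a$. By (2), $\sum\tau_m^2=1$ and $\sum|\tau_m|\le C\log Q$. Let $F_{am}$ have columns $y_bz_{am}$ for $b\ne a$.

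Condition on $\sigma_a$. By (5), each column has second-moment matrix at most $CQ^{-2}I$. By (6), its squared norm is $\prec1/Q$. So (4) gives

$$\max_{a,m}\|F_{am}\|^2\prec\chi^2,\qquad\chi^2:=K/Q^2+1/Q\le2. \tag{7}$$

*Step 4: entries of $\Phi(y)$ with $\{a,c\}\cap\{b,d\}=\emptyset$.* Let $\Phi_J$ retain the entries with $a,c\in J$ and $b,d\notin J$. Averaging over uniform $J$ multiplies each entry under consideration by $2^{-|\{a,c\}|}2^{-|\{b,d\}|}$ and removes all others. These factors are row and column scalings. So this part of $\Phi(y)$ has norm at most $16\,\mathbb E_J\|\Phi_J\|$.

Fix $J$ and condition on the columns outside it. For $a\in J$, define

$$B_a(A)=\sum_{b,d\notin J}A_{bd}\,y_dy_ay_b.$$

Then $\Phi_J(A)_{ac}=\operatorname{tr}(y_cB_a(A))$ for $a,c\in J$, so

$$\|\Phi_J\|^2\le\|y\|^2\Big\|\sum_{a\in J}B_a^\top B_a\Big\|.$$

Applying (5) to each entry of $B_a(A)$ gives

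$$\mathbb E_{y_a}\|B_a(A)\|_F^2\le\frac C{Q^2}\Big\|\sum A_{bd}\,y_d\otimes y_b\Big\|_F^2\le\frac C{Q^2}\|y\|^4\|A\|_F^2.$$

With $A$ padded by zeros, we also have $B_a(A)=-\sum_m\mathrm i\tau_mF_{am}A^\top F_{am}^*$. Thus $\|B_a\|\prec\chi^2$ by (7). Now (4) gives $\|\Phi_J\|^2\prec K/Q^2+\chi^4\le3\chi^2$.

*Step 5: the remaining entries.* The matrix $\Phi(y)$ is symmetric, and its entries are unchanged by $a\leftrightarrow c$ and by $b\leftrightarrow d$. Up to these symmetries, three cases remain.

- If $a=b\notin\{c,d\}$, the entries form a block-diagonal matrix with blocks $\sum_m\tau_m^2F_{am}^*F_{am}$. Its norm is $\prec\chi^2$. The same bound holds separately for its diagonal part ($c=d$) and its off-diagonal part ($c\ne d$).
- If $a=b=c\ne d$, then $|\operatorname{tr}(y_a^3y_d)|\prec1/Q$ by (6). Different rows have disjoint supports, so the norm is $\prec\sqrt K/Q$.
- If all four indices agree, the entries give $(1/5+O(1/Q))P_0$ by (2).

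Therefore $\|5\Phi(y)-P_0\|\prec\chi$.

*Step 6: dispersions.* The matrices $Y_k-y_k$ are independent, and their laws are invariant under relabeling. By Proposition 1, their squared Frobenius norms are at most $C/(gQ)$. By (4) and (5), $\|Y-y\|^2\prec1/(gQ)$. Together with (3), this proves the bound.

Restriction to $Q-2$ items leaves the rankings independent and uniform. It also preserves the invariance and the norm bound used in Step 6, so the same proof applies. ∎

**Proof of Lemma 2.** Proposition 3 gives (I1) and (I2). For (I3) we use the restricted isometry theorem for bounded orthonormal systems (Foucart and Rauhut, 2013, Theorem 12.31):

> Let $\psi_1,\dots,\psi_m\in\mathbb R^D$ be i.i.d., with $\mathbb E\psi\psi^\top=I$ and $\|\psi\|_\infty\le3$, and let $m\ge Cd\log^4D$. With probability at least $1-D^{-\log^3D}$, every $d$-sparse $v$ satisfies $\sum_k\langle\psi_k,v\rangle^2\le2m\|v\|^2$.

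Take $D=\binom Q2$, and let $\bar y_k$ be the upper triangle of $y_k$. By (5), the covariance of $\sqrt3\,\nu\bar y_k$ is the projection onto centered matrices. Let $\xi_k(i,j)=(r_{ki}-r_{kj})/\sqrt Q$, where the $r_{ki}$ are independent random signs. The covariance of $\xi_k$ is the complementary projection.

Each of the two families $\psi_k^\pm=\sqrt3\,\nu\bar y_k\pm\xi_k$ therefore satisfies the hypotheses. Extend them by independent copies to length $m=\lfloor\nu^2/6\rfloor\ge K$, and take $d=\lfloor cQ^2/\log^4Q\rfloor$. Adding the two conclusions gives

$$\sum_{k\le K}\langle\bar y_k,v\rangle^2\le\|v\|^2/9\qquad\text{for all $d$-sparse }v.$$

By duality, any $d$ entries of $\bar y\alpha$ have squared norm at most $\|\alpha\|^2/9$. By Step 2, $\|\bar y\alpha\|^2\ge\|\alpha\|^2/3$. Every entry outside the $d$ largest has size at most $\|\bar y\alpha\|_1/d$. Hence

$$\tfrac29\|\alpha\|^2\le\|\bar y\alpha\|_1^2/d,\qquad\text{and so}\qquad\|y\alpha\|_1\ge cQ\|\alpha\|/\log^2Q.$$

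Finally, $\|(Y-y)\alpha\|_1\le Q\|Y-y\|\|\alpha\|\le Q\|\alpha\|/\log^5Q$. This gives (I3) with $\eta=\log^{-5}Q$. ∎

## C Analysis of Algorithm 1

Throughout, we work on the event of Lemma 1, with $R\succeq\rho I/2$.

### C.1 The separable case: Theorem 2(a)

Set $t=g/20$, $\varepsilon=cgb/K$ and $L=4\sqrt K/(b\rho)$. The sample bound makes the entrywise error of $\hat\Gamma$ at most $\varepsilon/L$. Define the polytope

$$\mathcal P=\big\{v\in[0,1]^W:\ v_{(i,j)}+v_{(j,i)}=1,\ \ \|v-\hat\Gamma f\|_\infty\le\varepsilon\text{ for some }\|f\|_1\le L\big\}.$$

The procedure uses only linear optimization over $\mathcal P$.

1. Compute $m_w=\max_{\mathcal P}v_w$, and keep the ordered pairs with $m_w\ge b$.
2. For kept pairs, compute $\Delta(w,w')=\max_{\mathcal P}(v_w/m_w-v_{w'}/m_{w'})$. Write $w\preceq w'$ if $\Delta(w,w')\le3t$.
3. Call $w$ *minimal* if $w'\preceq w$ always implies $w\preceq w'$. Group the minimal pairs by the relation $\Delta\le1/2$.
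4. For one $w$ in each group, maximize $v_w$ over $\mathcal P$ and round the maximizer at $1/2$.

*The polytope contains every column of $\beta$.* The rows of $\beta$ at the novel pairs form a matrix $\operatorname{diag}(\beta_{w_k,k})(I+A)$, where the entries of $A$ lie in $[0,\lambda]$. Since $K\lambda\le1/2$, the equation $\beta^\top f=R^{-1}e_k$ has a solution supported on these pairs with

$$\|f\|_1\le(2/b)\|R^{-1}e_k\|_1\le L.$$

This $f$ certifies that $\beta_k\in\mathcal P$. In particular, all novel pairs are kept.

*Every point of the polytope is nearly a convex combination of the columns.* Take $v\in\mathcal P$ with certificate $f$, and let $\alpha=R\beta^\top f$. Then $\|v-\beta\alpha\|_\infty\le2\varepsilon$ and $|\mathbf 1^\top\alpha-1|\le4\varepsilon$. From $v_{w_k}\ge0$ we get $\alpha_k\ge-\lambda\|\alpha^+\|_1-2\varepsilon/b$. Therefore

$$\|\alpha^-\|_1\le K\lambda(1+4\varepsilon+\|\alpha^-\|_1)+2K\varepsilon/b,$$

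which gives $\|\alpha^-\|_1\le g/48$. Put $\alpha'=\alpha^+/\|\alpha^+\|_1$ and $b_w=\max_k\beta_{w,k}$. Then

$$|v_w-(\beta\alpha')_w|\le(g/48+4\varepsilon)b_w+2\varepsilon. \tag{8}$$

For a kept pair, (8) implies first that $b_w\ge b/2$, and then that its right side is at most $tb_w/2$. Thus $1\le m_w/b_w\le1+t/2$. With $p_{wk}=\beta_{w,k}/b_w$, it follows that

$$|v_w/m_w-\langle p_w,\alpha'\rangle|\le t.$$

For $v=\beta_k$, this also holds with $\alpha'=e_k$. Hence $\Delta(w,w')$ is within $2t$ of $\max_k(p_{wk}-p_{w'k})$.

*The groups correspond to the components.* Since $\lambda\le t$, we have two implications:

- if $p_{wk}=1$, then $w_k\preceq w$;
- if $w\preceq w_k$, then $p_{wl}\le6t<1$ for all $l\ne k$, and so $p_{wk}=1$.

It follows that every $w_k$ is minimal. It also follows that every minimal $w$ has a type $k$ with $p_{wl}\le6t$ for $l\ne k$. Minimal pairs of the same type have $\Delta\le8t\le0.4$. Those of different types have $\Delta\ge1-8t\ge0.6$.

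Finally, let $v$ maximize $v_w$ for a minimal $w$ of type $k$. Then $\langle p_w,\alpha'\rangle\ge1-t$, so $1-\alpha'_k\le t/(1-6t)\le2t$. By (8), $\|v-\beta_k\|_\infty\le3t<g/4$. Proposition 1 shows that rounding recovers $\sigma_k$. ∎

### C.2 Consistency of Algorithm 2: Lemma 3

(a) The matrix $\Sigma$ has the same range as $Y$, and its $K$-th eigenvalue is at least $\rho/4$. Weyl's inequality gives $\Lambda\succeq\rho I/8$, and the Davis–Kahan theorem gives (a). The columns of $Z$ are centered and skew-symmetric because they lie in the range of $\hat\Sigma$.

(b) By (a) and (I1), the singular values of $Z^\top Y$ are $1+O(\eta)$. Its orthogonal polar factor $O=[o_1,\dots,o_K]$ therefore satisfies $\|ZO-Y\|\le C\eta$. By (3) and (I2),

$$\|\hat P-P\|\le C\eta,\qquad\text{where }P(G)=\sum_k(o_k^\top Go_k)\,o_ko_k^\top.$$

For $P$, both sums in step 2 equal $I$. Thus $P$ is feasible, and $\|P'-P\|\le C\eta$. The constraints and the bound for Gaussian matrix series (Tropp, 2012) give $\mathbb E\|P'(G)\|\le C\sqrt{\log2K}$.

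Fix $k$ and write $G=\gamma o_ko_k^\top+G'$, where $\gamma$ is standard Gaussian and independent of $G'$. By Jensen's and Markov's inequalities, $\|P'(G')\|\le C\sqrt{\log2K}$ with probability at least $1/2$. Hence $\gamma>100\|P'(G')\|$ with probability at least $(2K)^{-C}$. On this event $\|P'(G)/\gamma-o_ko_k^\top\|\le0.02$, and so $\langle u,o_k\rangle^2\ge0.9$. With the stated probability, this happens for every $k$ in some trial.

For every unit vector $u$,

$$\Big\|\hat P(uu^\top)-\sum_k\langle u,o_k\rangle^2o_ko_k^\top\Big\|\le C\eta.$$

So the trials just described pass the test. Conversely, in any trial that passes, one coefficient $\langle u,o_k\rangle^2$ is at least $3/4$ and the others are at most $1/4$. By Wedin's theorem, the recorded vector is then within $C\eta$ of $\pm o_k$. Step 4 keeps exactly one vector for each $k$, which proves (b).

(c) We have $\|h\|\le3$, so $\|Z\Lambda^{-1}h\|\le C/\rho$. This gives the bound on the probe. Since the probe is centered, $\alpha=RY^\top Z\Lambda^{-1}h$. Therefore

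$$Y\alpha=\Sigma Z\Lambda^{-1}h=Zh+(\Sigma-\hat\Sigma)Z\Lambda^{-1}h.$$

Thus $\|Y(\alpha-se_k)\|\le\xi+C\varepsilon$, and (I1) completes the proof. ∎

### C.3 Consistency of Algorithm 3: Theorem 2(b)

Set $\varepsilon=cg\eta/\sqrt K$. The sample bound gives $C\zeta\le\varepsilon\rho$, so Lemma 3 applies. Fix $k$. Replacing $u_k$ by $-u_k$ negates the minimizers and both readings, so we may assume $s_k=1$.

Let $|\cdot|_p$ denote the $L^p$ norm for the uniform distribution on the $3Q\nu^2$ ordered triples of distinct items. For a centered skew-symmetric $A$,

$$|\mathcal DA|_2=\|A\|_F,\qquad|\mathcal DA|_1\ge\|A\|_1/(2Q).$$

The first identity follows by expanding the square, since the row sums vanish. The second follows from $\nu QA_{ij}=\sum_m\mathcal DA(i,j,m)$.

Let $\hat Y=ZZ^\top Y$, which has the same range as $Z$. By (I3) and Lemma 3(a), $|\mathcal D\hat Y\alpha|_1\ge(\sqrt\eta/2-C\varepsilon)\|\alpha\|$. Consequently, every $A$ in the range of $Z$ satisfies

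$$|\mathcal DA|_1\ge\tfrac18\sqrt\eta\,\|A\|_F.$$

Let $r=\lceil Cg^{-1}\log(1/\varepsilon)\rceil$, so that $r\le Cg^{-1}\log Q$. Call a triple *bad* if two of its items are within distance $r$ in $\sigma_k$, or if $|\mathcal D(Zu_k-Y_k)|>1/2$ on it. By Lemma 3(b) and Chebyshev's inequality, the set $\mathcal B$ of bad triples has measure at most

$$Cr/Q+C\eta^2\le\eta/1024.$$

Outside $\mathcal B$, Proposition 1 gives $|\mathcal DY_k-\mathcal Dy_k|\le\varepsilon$, and so $\operatorname{sign}\mathcal D(Zu_k)=\mathcal Dy_k$ there. The residual $e=\operatorname{sign}\mathcal D(Zu_k)-\mathcal D\hat Y_k$ therefore satisfies $|1_{\mathcal B^c}e|_1\le C\varepsilon$.

Let $h$ be the minimizer and put $A=Zh-\hat Y_k$. Optimality gives $|\mathcal DA-e|_1\le|e|_1$. Splitting this inequality over $\mathcal B$ and $\mathcal B^c$ and using Cauchy–Schwarz,

$$\tfrac18\sqrt\eta\,\|A\|_F\le|\mathcal DA|_1\le2|1_{\mathcal B}\mathcal DA|_1+2|1_{\mathcal B^c}e|_1\le\tfrac1{16}\sqrt\eta\,\|A\|_F+C\varepsilon.$$

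Hence $\|Zh-Y_k\|_F\le C\varepsilon/\sqrt\eta$. By Lemma 3(c),

$$\|\alpha-e_k\|_1\le C\sqrt K\varepsilon/\sqrt\eta\le g/20.$$

The probe depends only on the first batch and the algorithm's randomness. Its reading has error at most $C\zeta/\rho\le g/20$. We thus obtain every entry of $X_k$, and the number $1$, within $g/10$. By Proposition 1, all returned signs are correct. ∎

### C.4 Consistency of Algorithm 4: Theorem 3

Set $\delta=Q^{-5}$ and $\varepsilon=\eta=cg/\sqrt{\log Q}$. By Proposition 3, with probability $1-Q^{-10}$, conditions (I1) and (I2) hold on the full item set and on every set $I$ of $Q-2$ items. The sample bound gives $C\zeta\le\varepsilon\rho$, and principal submatrices of $\hat S$ inherit its error bound. So Lemma 3 applies to all runs.

*Matching.* Let $I$ omit $w=\{i,j\}$. Let $H_I$ and $Y_k^I$ be the corresponding centering matrix and component, padded by zeros. Then $H-H_I$ projects onto the span of the nearly orthonormal vectors $He_i$ and $He_j$. The vectors $X_kHe_i$ and $X_kHe_j$ have bounded entries, so $\|Y_k^I-Y_k\|_F\le C/\sqrt Q$. By (I1) and Lemma 3(b), step 1 gives every run the same labels and signs $s_k$ as the original run.

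*The omitted entry.* Condition on the following:

- the positions of all items of $I$ in all reference rankings;
- the users' weights and the pairs asked;
- the first-batch outcomes inside $I$;
- the internal randomness of the run on $I$.

By Lemma 1(a), this determines the probes of that run, up to order and sign. They are supported on $I\times I$, so it also determines their coefficient vectors.

By Proposition 1, exchanging $i$ and $j$ in $\sigma_l$ changes no comparison probability inside $I$, and it negates $X_l(i,j)$. Conditionally, therefore, $X_1(i,j),\dots,X_K(i,j)$ are independent, symmetric and bounded by one. Hoeffding's inequality and a union bound show that, with probability $1-Q^{-10}$,

$$|(X\alpha)(i,j)-sX_k(i,j)|\le C\sqrt{\log Q}\,\|\alpha-se_k\|$$

for every $w$, every coefficient vector $\alpha$ of its run, every $k$ and every $s=\pm1$.

For the matched $k$ and $s=s_k$, the right side is at most $g/20$ by Lemma 3. The reading adds an error of at most $C\zeta/\rho\le g/20$. Hence $\hat T_k=s_kT_k$ for all $k$, so each ranking is known up to reversal.

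*Orientation.* Let $r=\lceil Cg^{-1}\log(Q/\rho)\rceil$. Let $\mathcal W_l$ be the span of the centered versions of $T_l$ and of the matrices

$$T_l(i,j)\,1\{|\sigma_l(i)-\sigma_l(j)|=d\},\qquad1\le d\le r.$$

This space is unchanged by reversing $\sigma_l$, so it is known. By Proposition 1, $Y_l$ lies within $\rho/100$ of it. Let $\Pi_k$ project onto $\sum_{l\ne k}\mathcal W_l$, and use the probe

$$f_k=\nu^{-2}(I-\Pi_k)(H\hat T_kH)=s_k\nu^{-1}(I-\Pi_k)y_k. \tag{9}$$

The projection $\Pi_k$ is independent of $\sigma_k$ and has rank at most $K(r+1)$. By (6), $\|\Pi_ky_k\|_F\prec\sqrt{K(r+1)}/Q$. The assumption on $K$ makes this norm at most $1/10$ for all $k$, with probability $1-Q^{-10}$.

It follows that $\langle(I-\Pi_k)y_k,Y_k\rangle\ge1/2$. Since $a_k\ge R_{kk}\ge\rho/2$, the coefficient vector of $f_k$ satisfies

$$s_k\mathbf 1^\top\alpha=\sum_la_l\langle(I-\Pi_k)y_k,Y_l\rangle\ge\rho/4-\rho/100.$$

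Up to sign, the right side of (9) depends only on the true rankings. So both signs of this probe can be included in the list in Lemma 1(c). The reading of $\mathbf 1^\top\alpha$ then has error at most $C\zeta\le\rho/100$, and its sign is $s_k$. Multiplying $\hat T_k$ by this sign gives $T_k$. The failure probabilities sum to at most $Q^{-5}$. ∎

## D Proof for Theorem 4

Let $D=\binom Q2$.

(a) For a uniform ranking, let $x\in\mathbb R^{D+1}$ consist of a $1$ followed by the upper triangle of its sign matrix. Any single coordinate of that triangle can be changed by an adjacent swap in a suitable ranking. Hence $\Xi=\mathbb Exx^\top$ is invertible. By relabeling symmetry, $x^\top\Xi^{-1}x$ is constant, and so it equals $D+1$.

Let $\mathcal V$ be a subspace of dimension $m$. The projection of $\Xi^{-1/2}x$ onto $\Xi^{-1/2}\mathcal V$ has expected squared norm $m$. Thus $\Pr(x\in\mathcal V)\le m/(D+1)$. Each new ranking therefore multiplies the expected codimension of the span by at most $1-1/(D+1)$. So $T_1,\dots,T_{K-1}$ affinely span the skew-symmetric matrices, except with probability at most

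$$(D+1)e^{-(K-1)/(D+1)}\le Q^{-10}.$$

On this event, choose any ranking other than $\sigma_K$, with sign matrix $T'$. Write $T_K-T'=\sum_{l<K}\alpha_lT_l$ with $\sum_l\alpha_l=0$. The map $\theta'=\theta+\theta_K(\alpha,0)$ is linear and invertible, preserves the sum of coordinates, and satisfies

$$\sum_{l<K}\theta'_lT_l+\theta'_KT'=\sum_{l\le K}\theta_lT_l.$$

Choose a small relatively open subset of the simplex near the barycenter of its first $K-1$ vertices. The map sends it into the simplex. The uniform prior on this set and its image both have full-rank second moments. The displayed identity shows that the two models generate identically distributed data.

(b) Exchange the top two items of $\sigma_1$. This is a measure-preserving involution on tuples of rankings, and it changes the multiset. Let $p$ and $p'$ be the laws of one user's data before and after the exchange.

They differ on at most $8D$ pairs of outcomes. On each of these, the two probabilities are $m/(KD^2)$ and $(m+1)/(KD^2)$. Here $m$ counts the rankings among $\sigma_2,\dots,\sigma_K$ that agree with both outcomes. Given $\sigma_1$, it is binomial with $K-1$ trials and success probability at least $1/6$. Hence

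$$\mathbb E(\sqrt{m+1}-\sqrt m)^2\le\mathbb E\frac1{m+1}\le\frac6K,\qquad\mathbb E\sum(\sqrt p-\sqrt{p'})^2\le\frac{48}{DK^2}.$$

Squared Hellinger distance is subadditive over independent users. The expected total variation distance between the two laws of the data is therefore at most $\sqrt{48M/(DK^2)}\le1/2$. Averaging over the involution bounds the success probability of any estimator by $(1+1/2)/2=3/4$. ∎
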